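# The Tradeoff Between Bits per Sensor and Feedback Rounds in Noisy JSM-2 With Few Excess Measurements and Unbounded Amplitudes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Park, Yu and Lee showed that in noisy joint sparsity model-2 (JSM-2), the number $M$ of Gaussian measurements per sensor can approach the sparsity $K$ as the number $S$ of sensors grows. Their guarantee needs only a lower bound on the nonzero magnitudes, and they read it as a saving in transmitted bits. We determine the order of the number of bits that this signal class requires. Fix the minimum signal to noise ratio and the number $t$ of communication rounds. Let the ambient dimension $N$ satisfy $K\le N^{1-\gamma}$ for a fixed $\gamma>0$, let $M>K$, and suppose that $\kappa=(K/(M-K))^{1/(2^t-1)}$ exceeds a sufficiently large constant. Then $\Theta(\kappa K\log N)$ bits per sensor are necessary and sufficient for worst-case support set reconstruction whenever $CK\log N/(M-K)\le S\le N^{c\kappa}$, for constants $C,c>0$. For $M=K+1$, one, two and three rounds cost on the order of $K^2\log N$, $K^{4/3}\log N$ and $K^{8/7}\log N$ bits per sensor. The converse allows arbitrary encoders that know every sensing matrix.

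*Index Terms*—compressed sensing, support set reconstruction, joint sparsity model-2, communication lower bounds, feedback.

## I. INTRODUCTION

Compressed sensing (CS) recovers a sparse signal from few linear measurements. In a sensor network the signals often share a support set, and this structure reduces the measurements needed at each sensor. In JSM-2 [2], sensor $s$ observes

$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf n^s\in\mathbb R^M,\qquad s=1,\dots,S, \tag{1}$$

where the vectors $\mathbf x^s\in\mathbb R^N$ have a common support set $\mathcal I$ of size $K$. A fusion center must find $\mathcal I$ from finitely many transmitted bits.

### A. Information-theoretic Works for JSM-2 Without Quantization

Park, Yu and Lee [1] extended the joint typical decoder of Akçakaya and Tarokh [3] to (1). At a fixed minimum signal to noise ratio and sublinear sparsity, they proved that

$$M=K+O\!\left(\frac KS\log\frac NK\right) \tag{2}$$

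suffices, and that $M=K+1$ suffices for large $S$. They require no upper bound on the amplitudes. Ramesh, Murthy and Tyagi [4], [5] treated $M<K$ for subgaussian or bounded amplitudes.

### B. Works for CS Under Communication Constraints

Shirazinia *et al.* [6] designed distributed vector quantizers for CS. Kafle *et al.* [7] and Maly and Palzer [8] studied jointly sparse signals with one bit per measurement. Greedy protocols that find the support over many rounds appear in [9], [10]. Acharya *et al.* [11] and Dagan and Feldman [12] proved that interaction helps in other estimation problems.

For arbitrary encoders in (1) at a fixed signal to noise ratio, we know of no earlier converse stronger than the counting bound. That bound requires $\Omega(K\log(N/K))$ bits from the whole network.

### C. Motivation of This Paper

Section III-A of [1] interprets $M$ in (2) as the number of bits sent by a sensor, and concludes that this number falls as sensors are added. We ask how far (2) can be strengthened into a statement about bits.

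The difficulty is that strong entries can hide weak ones. The decoder of [1] removes the strong entries by an exact projection, which is sensitive to quantization. On the other hand, a sensor that knows its matrix can locate extremely strong entries by itself. The bit cost is set by entries too strong to ignore and too weak to locate locally.

### D. Contributions of This Paper

Put

$$d:=M-K\ge1,\qquad \kappa:=(K/d)^{1/(2^t-1)}. \tag{3}$$

At a fixed minimum signal to noise ratio, Theorem 1 gives a $t$-round protocol with $O(tK\log N/d)$ sensors and $O(\kappa K\log N)$ bits per sensor. Like the decoder of [1], it uses exhaustive search.

Theorem 2 is the main result. If $K\le N^{1-\gamma}$ and $\kappa$ is sufficiently large, then $\Omega(\kappa K\log N)$ bits per sensor are necessary as long as $(3S)^t\le N^{c\kappa}$. Without feedback, the message length must therefore exceed the description length of the entire support by a factor of order $K/d$.

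Under the same sparsity and noise assumptions, Corollary 1 treats the curve (2), for $S$ between a large multiple of $\log N$ and $K\log N$. Without feedback, the optimal number of bits per sensor there is $\Theta(KS)$. It *increases* with the number of sensors.

## II. NOTATIONS, SYSTEM MODEL AND A MASKING ANALYSIS

### A. Notations

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and TV is total variation distance. The matrix $\mathbf Q_{\mathcal J}$ projects onto the orthogonal complement of the columns of $\mathbf F$ indexed by $\mathcal J$.

We use the following standard bounds.

- For $u>0$, $\mathbb P\{\chi^2_\nu\le u^2\}\le u^\nu$.
- For $0<u<1$, $\mathbb P\{|\chi^2_\nu-\nu|\ge u\nu\}\le2e^{-u^2\nu/8}$.
- For $u\ge3$, $\mathbb P\{\chi^2_\nu\ge u\nu\}\le e^{-u\nu/8}$.
- An $m\times m'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{m'}+u$ with probability at most $e^{-u^2/2}$ [17].

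### B. System Model – JSM-2 With Finite Messages

All entries of the matrices and noise vectors in (1) are independent $\mathcal N(0,1)$ variables. Unit noise variance is only a normalization. The signals are *admissible* if $|x^s_j|\ge x_{\min}$ for all $s$ and all $j\in\mathcal I$. Thus $\mathrm{SNR}_{\min}=x_{\min}^2$.

***Definition 1***: In each round of a *$t$-round, $b$-bit protocol*, the sensors simultaneously send messages of prescribed lengths, possibly zero. Each sensor sends at most $b$ bits in total. A message may depend on the sender's measurement vector, all sensing matrices, all messages of earlier rounds, and shared randomness. The fusion center computes $\hat{\mathcal I}$ from the messages, the matrices and the shared randomness.

The case $t=1$ has no feedback. The failure probability is

$$p_{err}:=\sup_{\text{admissible }\mathbf x^1,\dots,\mathbf x^S}\mathbb P\{\hat{\mathcal I}\ne\mathcal I\}.$$

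As in the sufficient conditions of [1], the signals are fixed before the matrices are drawn. We write $b_t^*$ for the least $b$ with which $p_{err}\le1/2$ is achievable.

Both theorems use the numbers

$$\kappa_i:=\kappa^{2^{i-1}},\qquad L_i:=K\kappa/\kappa_i,\qquad 1\le i\le t+1.$$

They satisfy

$$L_1=K,\qquad L_{t+1}=d,\qquad L_i/L_{i+1}=\kappa_i,\qquad L_i^2/L_{i+1}=\kappa K. \tag{4}$$

The same squaring recursion governs parallel maximum finding in Valiant's comparison model [13].

### C. Masking Analysis for Noisy JSM-2

The first lemma shows that a short message carries almost no information about a weak Gaussian component added to a strong sparse one.

Let $\mathbf G=(\mathbf g_{j,u})_{j\in[k],u\in[n]}$ consist of independent $\mathcal N(\mathbf 0,\mathbf I_p)$ vectors. Let $T\in[n]^k$ be uniform and independent of $\mathbf G$, and let $\mathbf G_T$ have columns $\mathbf g_{j,T(j)}$. For a fixed positive definite $\boldsymbol\Sigma_0$, let $P_T$ be the centered Gaussian density with covariance

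$$\boldsymbol\Sigma_T:=\mathbf G_T\mathbf G_T^\top+\boldsymbol\Sigma_0 .$$

A randomized encoder is a family of functions $\phi_w\ge0$ on $\mathbb R^p$ with $\sum_w\phi_w=1$.

***Lemma 1***: Let $n$ exceed a sufficiently large absolute constant, and put $a:=n^{1/100}$. Let $h\ge4$ be an integer and $q$ an even integer, with

$$k\le p\le2k,\qquad k\le n^{h/3},\qquad 2h\le q\le k/(16h). \tag{5}$$

There are integrable functions $\bar P_T$, depending on $\mathbf G_T$ but not on $\boldsymbol\Sigma_0$, with the following property. For every encoder that has at most $a^{kq}$ outputs and may depend on $\mathbf G$ but not on $T$,

$$\mathbb E\sum_w\left|\int\phi_w(P_T-\bar P_T)\right|\le6a^{-k}+6p^{3/2}n^{2hq}\sqrt{\operatorname{tr}\boldsymbol\Sigma_0}+3\,\mathbb P\{\det\boldsymbol\Sigma_T<(k/a)^p\}. \tag{6}$$

*Proof*: See Appendix A.

The hard signals have $t+1$ amplitude levels, each of which masks the weaker ones.

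***Definition 2***: Let $0<\gamma<1$ and $K\le N^{1-\gamma}$. Put

$$n:=\lfloor N/K\rfloor,\qquad h:=\lceil4/\gamma\rceil,\qquad \epsilon:=10^{-5}/h.$$

Let $\ell_i:=\lceil L_i\rceil$ for $i\le t+1$, and let $\ell_{t+2}:=0$. Split the first $Kn$ indices into $K$ blocks of length $n$, and assign $k_i:=\ell_i-\ell_{i+1}$ blocks to level $i$. A *label* $Z_i\in[n]^{k_i}$ selects one support index in each block of level $i$.

The selected entries at level $i$ are $\mathcal N(0,R_i^2)$, independently over indices and sensors. Here

$$q_i:=2\lceil\epsilon\kappa_i/2\rceil\ \ (i\le t),\qquad q_{t+1}:=q_t,\qquad R_{t+2}:=1,\qquad R_i:=n^{3hq_i}R_{i+1}.$$

***Lemma 2***: Let $\kappa$ be sufficiently large in terms of $\gamma$, and let $b\le\epsilon\kappa K(\log n)/200$. Consider one sensor and a level $i\le t$. Fix $Z_1,\dots,Z_{i-1}$ and two values of $(Z_{i+1},\dots,Z_{t+1})$, and let $Z_i$ be uniform. Let a $b$-bit encoder depend on $\mathbf F$ and on the fixed labels, but not on $Z_i$.

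Given $(\mathbf F,Z_i)$, the two values induce two laws of the message. The expected TV distance between these laws is at most $\delta:=n^{-\epsilon\kappa}$.

*Proof*: See Appendix A.

## III. MAIN RESULTS

### A. Sufficient Condition on b

***Theorem 1***: There are constants $C_0,C_1\ge1$, depending only on $\mathrm{SNR}_{\min}$, such that the following holds. If $N\ge C_1$, $1\le d\le K\le N/2$, $t\ge1$ and $S\ge t\lceil C_0K\log N/d\rceil$, then some $t$-round protocol has

$$b\le C_1\kappa K\log N,\qquad p_{err}\le t/N.$$

*Proof*: Put $\rho:=\min\{1,\mathrm{SNR}_{\min}\}$. Each round uses $S_0:=\lceil C_0K\log N/d\rceil$ sensors that have not spoken before. It starts from a known set $\mathcal U\subseteq\mathcal I$, with $\ell:=K-|\mathcal U|$, and has an integer parameter $r\ge0$.

We show that with probability at least $1-1/N$, the round produces a subset of $\mathcal I$ missing at most $8r/\rho$ indices. Each sensor sends

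$$O\!\left((\ell+d)\Big(1+\frac{\ell}{r+d}\Big)\log N\right) \tag{7}$$

bits. We may assume $r<\ell$, since otherwise $\mathcal U$ itself suffices.

*Encoding.* Drop the sensor index and define

$$\eta(\mathcal J):=\|\mathbf Q_{\mathcal J}\mathbf y\|,\qquad \alpha(\mathcal J):=(1+\|\mathbf x_{\mathcal I\setminus\mathcal J}\|^2)^{1/2}.$$

For a fixed $\mathcal J$ with $|\mathcal J|\le K$, the variable $\eta(\mathcal J)^2/\alpha(\mathcal J)^2$ is $\chi^2_{M-|\mathcal J|}$.

Call $\mathcal J\supseteq\mathcal U$ a *candidate* if $|\mathcal J|=K-r$. There are at most $N^\ell$ candidates. Put $\Lambda:=N^{(\ell+4)/(r+d)}$. With probability at least $1-2N^{-4}$,

$$\eta(\mathcal J)\ge\alpha(\mathcal J)/\Lambda\ \text{ for all candidates},\qquad \eta(\mathcal J)\le N\alpha(\mathcal J)\ \text{ for all sets}. \tag{8}$$

The first statement is a union bound, and the second follows from $\|[\mathbf F_{\mathcal I}\ \mathbf n]\|\le N$. Assume (8).

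The sensor computes the minimum $\eta_*$ of $\eta$ over candidates, and then

$$\mathcal C:=\bigcap\{\text{candidates }\mathcal J:\eta(\mathcal J)\le N\Lambda\eta_*\},\qquad \lambda:=\max\{1,\eta_*/N^2\},\qquad \mathbf z:=\mathbf Q_{\mathcal C}\mathbf y/\lambda .$$

Let $\mathcal J_*$ be $\mathcal I$ with the $r$ weakest indices of $\mathcal I\setminus\mathcal U$ removed. It minimizes $\alpha$ among candidates. Hence $\eta(\mathcal J_*)\le N\alpha(\mathcal J_*)\le N\Lambda\eta_*$, and so $\mathcal U\subseteq\mathcal C\subseteq\mathcal I$.

Each $j\in\mathcal I\setminus\mathcal C$ is missed by a candidate in the intersection, so $|x_j|\le N\Lambda^2\eta_*$. Also $1\le\Lambda\eta_*$. Therefore $\alpha(\mathcal C)\le N^2\Lambda^2\eta_*$ and $\|\mathbf z\|\le N^5\Lambda^2$.

The vector $\mathbf z$ lies in the range of $\mathbf Q_{\mathcal U}$, which has dimension $\ell+d$. The sensor sends $\mathcal C\setminus\mathcal U$ and the coordinates of $\mathbf z$ in an agreed orthonormal basis, rounded to multiples of $N^{-2}$. This costs (7), and the rounded vector $\tilde{\mathbf z}$ is within $1/N$ of $\mathbf z$.

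For $j\in\mathcal J_*\setminus\mathcal U$ we have $\eta_*^2\le N^2(1+rx_j^2)$, so $(\eta_*/N^2)^2\le(1+x_j^2)/2$. Since $x_j^2\ge\rho$, it follows that

$$1+x_j^2\ge(1+\rho)\lambda^2. \tag{9}$$

*Decoding.* We use a rescaled, one-sided version of the test in [1], [3]. The center accepts a set $\mathcal J$ of size $K$ if it contains every $\mathcal C^s$ and

$$\sum_s\|\mathbf Q^s_{\mathcal J}\tilde{\mathbf z}^s\|^2\le(1+\rho/2)S_0d. \tag{10}$$

The round outputs the intersection of the accepted sets. When $\mathcal J\supseteq\mathcal C^s$, we have $\mathbf Q^s_{\mathcal J}\mathbf z^s=\mathbf Q^s_{\mathcal J}\mathbf y^s/\lambda^s$. Rounding changes the square root of the sum in (10) by at most $\sqrt{S_0}/N$.

For $\mathcal J=\mathcal I$, the unrounded sum is at most a $\chi^2_{S_0d}$ variable. It is below $(1+\rho/4)S_0d$ except with probability $2e^{-\Omega(\rho^2S_0d)}$.

Call $j\in\mathcal I\setminus\mathcal U$ *strong* if $j\in\mathcal J^s_*$ for at least $(1-\rho/8)S_0$ sensors. This depends only on the signals and $\mathcal U$, and at most $8r/\rho$ indices of $\mathcal I\setminus\mathcal U$ are not strong.

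Suppose $\mathcal J$ contains every $\mathcal C^s$ but misses a strong $j$. By (9), its unrounded sum is at least

$$(1+\rho)\sum_{s:\,j\in\mathcal J_*^s}\eta^s(\mathcal J)^2/\alpha^s(\mathcal J)^2 .$$

For fixed $(j,\mathcal J)$, this is a multiple of a chi-square variable and has mean at least $(1+3\rho/4)S_0d$. It exceeds $(1+5\rho/8)S_0d$ except with probability $2e^{-\Omega(\rho^2S_0d)}$.

Take a union bound over the sensors in (8) and over at most $KN^K$ pairs $(j,\mathcal J)$. For large $C_0$ and $N$, with probability at least $1-1/N$, the set $\mathcal I$ is accepted and every accepted set contains all strong indices. This proves the claim about one round.

*Schedule.* Start with $\mathcal U=\emptyset$. Take $r=\lfloor L_{i+1}\rfloor$ in round $i<t$, and $r=0$ in round $t$. In round $i$ we then have $\ell\le8L_i/\rho$, $d\le L_i$ and $r+d\ge L_{i+1}$. By (4), the cost (7) is $O(\rho^{-2}\kappa K\log N)$. Messages are padded or truncated to this length, and truncation occurs only after a failure. The last round outputs $\mathcal I$. ∎

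### B. Necessary Condition on b

***Theorem 2***: For each $\gamma\in(0,1)$ there are $c,C_2>0$ such that the following holds. Let $d,t\ge1$, and suppose that

$$K\le N^{1-\gamma},\qquad \kappa\ge C_2,\qquad (3S)^t\le N^{c\kappa},\qquad \mathrm{SNR}_{\min}\le N^{c\kappa}.$$

Then every $t$-round protocol with

$$b\le c\,\kappa K\log N$$

has $p_{err}\ge1-8K/N$. This remains true if all signal magnitudes are also required to be at most $N^{\kappa_t/2}$.

*Proof*: Draw the signals from Definition 2 with independent uniform labels. Take $c:=\gamma\epsilon/400$. Since $N\ge K\ge\kappa$, a large $C_2$ ensures $n\ge N^{\gamma/2}$. Then Lemma 2 applies, and $N^{c\kappa}\le n^{\epsilon\kappa/200}$. To bound the average success probability, we may fix the shared randomness.

We show that $i$ rounds reveal almost nothing about the levels after $i$. The induction needs auxiliary experiments in which the sensors have different supports.

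For each level, draw an infinite sequence of independent uniform labels. An *assignment* $A$ is a deterministic rule stating which member of each sequence each sensor uses. Given all matrices and labels, the measurement vectors are independent. Let $\Pi_i^A$ be the resulting conditional law of the first $i$ rounds of messages. Define

$$\delta_i:=\sup\,\mathbb E\,\mathrm{TV}(\Pi_i^A,\Pi_i^{A'}),$$

where the supremum is over assignments that agree on levels $1,\dots,i$. Clearly $\delta_0=0$. We claim that

$$\delta_i\le S(\delta+2\delta_{i-1}),\qquad 1\le i\le t. \tag{11}$$

By changing one sensor at a time, it suffices to prove the bound $\delta+2\delta_{i-1}$ when $A$ and $A'$ differ only at one sensor $s$. Form $\bar A$ and $\bar A'$ by giving all other sensors a member of the level-$i$ sequence that $s$ does not use.

Let $P,P'$ be the conditional laws of $\mathbf y^s$ under $A,A'$. Let $O,\bar O$ be the conditional laws of the other measurement vectors under $A,\bar A$.

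The inputs that produce a transcript $\pi$ in the first $i-1$ rounds form a product set $E_\pi\times E'_\pi$. The first factor concerns sensor $s$ and the second concerns the others. Let $E_{\pi,w}\subseteq E_\pi$ be the inputs on which $s$ next sends $w$. Summing over the other messages of round $i$ gives

$$2\,\mathrm{TV}(\Pi_i^A,\Pi_i^{A'})=\sum_{\pi,w}O(E'_\pi)\,|P(E_{\pi,w})-P'(E_{\pi,w})|.$$

Replacing $O$ by $\bar O$ changes this sum by at most

$$\sum_\pi|O(E'_\pi)-\bar O(E'_\pi)|\,\big(P(E_\pi)+P'(E_\pi)\big)=2\,\mathrm{TV}(\Pi_{i-1}^A,\Pi_{i-1}^{\bar A})+2\,\mathrm{TV}(\Pi_{i-1}^{A'},\Pi_{i-1}^{\bar A'}).$$

Each pair on the right agrees on levels $1,\dots,i-1$. Hence

$$\mathbb E\,\mathrm{TV}(\Pi_i^A,\Pi_i^{A'})\le\mathbb E\,\mathrm{TV}(\Pi_i^{\bar A},\Pi_i^{\bar A'})+2\delta_{i-1}.$$

Under $\bar A$ and $\bar A'$, condition on the other sensors' matrices and measurements, and on all labels except the level-$i$ label of $s$. These variables have the same law in both experiments, and they are independent of that label and $\mathbf F^s$.

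Once they are fixed, the concatenated messages of $s$ form a $b$-bit function of $(\mathbf F^s,\mathbf y^s)$. Together with $\mathbf F^s$, these messages determine the transcript. Convexity of TV and Lemma 2 bound the remaining term by $\delta$. This proves (11), and so

$$\delta_t\le(3S)^t\delta\le1/n .$$

Now let $A$ give every sensor the first label of each sequence, which is the actual model. Let $A'$ instead give every sensor the second label at level $t+1$. Under $A'$, the output is independent of the first label at that level. It therefore equals the support of the actual model with probability at most $n^{-d}$. Thus the average success probability under $A$ is at most $2/n$.

Finally, the probability that some support entry has magnitude outside $[x_{\min},R_1^2]$ is at most

$$SK(x_{\min}+1)/R_{t+1}\le1/2,$$

because $R_{t+1}\ge n^{3h\epsilon\kappa}$. Also $\sum_iq_i\le6\epsilon\kappa_t$, so $R_1^2\le N^{\kappa_t/2}$. Conditioning on the complementary event shows that some admissible signal ensemble, within the stated magnitude bound, has success probability at most $4/n\le8K/N$. ∎

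### C. Discussions on the Conditions

In this subsection $\gamma$ and $\mathrm{SNR}_{\min}$ are fixed, $K\le N^{1-\gamma}$, and $N$ is large. Constants may depend on $\gamma$ and $\mathrm{SNR}_{\min}$, and $C$ denotes a sufficiently large one. Where both theorems apply,

$$b_t^*=\Theta\!\left(\Big(\frac K{M-K}\Big)^{1/(2^t-1)}K\log N\right). \tag{12}$$

***Corollary 1***: If $C\log N\le S\le K\log N$ and $M=K+\lceil C_0K\log N/S\rceil$, then $b_1^*=\Theta(KS)$.

*Proof*: Here $\kappa=K/d=\Theta(S/\log N)$ and $N^{c\kappa}=e^{\Theta(S)}\ge3S$. Both theorems apply. ∎

This choice of $M$ has the form (2). Along that curve, saving measurements raises the worst-case transmission cost. The measurement guarantees of [1] are unaffected, but they do not yield the suggested saving in bits.

The hard signals have a large dynamic range. The next result locates the point at which the dynamic range stops mattering.

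***Corollary 2***: Restrict the nonzero magnitudes to $[x_{\min},Dx_{\min}]$, and put $\mu:=\min\{\log D,(K/d)\log N\}$. If $S\ge CK\log N/d$ and $\mu\ge C\log(NS)$, then $b_1^*=\Theta(K\mu)$.

*Proof*: Theorem 1 gives $O((K^2/d)\log N)$ bits. Its decoder also works with $r=0$, $\mathcal C=\emptyset$ and $\lambda=1$. In that case rounding $\mathbf y$ costs $O(K\log(ND))$ bits.

For the converse, put $d':=\lceil K\log N/\mu\rceil\ge d$ and $\kappa':=K/d'$. Then $e^{\mu/2}\le N^{\kappa'}\le D$. A protocol for $K+d$ measurements is also one for $K+d'$, since rows can be ignored. Apply Theorem 2 with $d'$. Its signals have magnitudes at most $N^{\kappa'/2}\le Dx_{\min}$. ∎

***Corollary 3***: Let $K/d\to\infty$ and $S=N^\beta$ for a fixed integer $\beta\ge2$. The least number of rounds for which $b_t^*\le3C_1K\log N$ is $(1+o(1))\log_2\log(K/d)$.

*Proof*: For $t=\lceil\log_2(1+\log(K/d))\rceil$ we have $\kappa\le e$, and Theorem 1 applies. If $t\le(1-u)\log_2\log(K/d)$ for a fixed $u>0$, then $\log\kappa\ge(\log(K/d))^u$. Hence $\kappa/t\to\infty$, and Theorem 2 gives $b_t^*/(K\log N)\to\infty$. ∎

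## IV. RELATIONS TO EXISTING INFORMATION THEORETIC RESULTS

### A. Relation to One-Bit JSM-2 [8]

Maly and Palzer [8] approximately recover jointly sparse signals from $O(K)$ one-bit measurements per sensor, using logarithmically many sensors. An approximation in norm can ignore weak entries, so their result is consistent with Theorem 2.

Exact reconstruction by one-bit sensors is possible with polynomially many sensors if there are enough rounds. The following protocol adds one index per round, as do the greedy methods of [9], [10].

***Proposition 1***: Let $M\ge K+1$ and $N>K$. There is a $K$-round protocol with $b=1$, $p_{err}\le1/N$ and

$$S=O\big(K(K+\mathrm{SNR}_{\min}^{-1})^2\log N\big).$$

*Proof*: See Appendix B.

### B. Relation to Lower Bounds on Interaction [11], [12]

Fix $\gamma$, $t$ and $\mathrm{SNR}_{\min}$, take $M=K+1$, and let $K\le N^{1-\gamma}$ be large. Proposition 1 uses $O(K^3\log N)$ one-bit sensors. With only $t$ rounds, Theorem 2 requires $N^{\Omega(K^{1/(2^t-1)})}$ of them.

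The gaps of [11] for sparse and block-sparse mean estimation are logarithmic and polynomial, respectively. Dagan and Feldman [12] obtain an exponential gap for learning linear separators. Their bound concerns one round, and messages whose length is of the order of the logarithm of their sample bound. Theorem 2 concerns a different problem, covers several rounds, and permits messages longer than that logarithm by a factor of order $K$.

## V. CONCLUSIONS

For noisy JSM-2 with only a lower bound on the amplitudes, (12) gives the order of the optimal number of bits per sensor. It holds at fixed $\mathrm{SNR}_{\min}$, for $K\le N^{1-\gamma}$, sufficiently large $\kappa$, and the range of $S$ common to Theorems 1 and 2. Within that range, additional sensors save at most a constant factor, whereas additional measurements or rounds change the order.

The constants have not been optimized. The converse does not cover linear sparsity or $M-K$ comparable to $K$. We also do not know whether (12) can be attained in polynomial time.

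## APPENDIX A
### PROOF OF LEMMAS 1 AND 2

Harmonic analysis of message sets is a familiar tool in communication complexity; see, for example, [14]. Here the encoder knows all candidate subspaces, and these subspaces share columns. Lemmas 3 and 4 control this dependence. The former uses a variant of the cover-free property [16], and the latter uses a net argument in the style of [15].

Both lemmas assume the hypotheses of Lemma 1. Put $v:=\lceil k^{1/h}\rceil$ and $\Delta:=n^q$. By (5), $v^h\ge k$ and $v^2\le\min\{k,n\}$.

Given $T_1,\dots,T_q\in[n]^k$, call $T_i$ *exposed* if, for every set $\mathcal W\subseteq[q]\setminus\{i\}$ of size at most $v$, at most $k/4$ positions $j$ satisfy $T_i(j)\in\{T_{i'}(j):i'\in\mathcal W\}$.

***Lemma 3***: If $T_1,\dots,T_q$ are independent and uniform, the probability that none is exposed is at most $a^{-6kq}$.

*Proof*: Choose a violating set $\mathcal W_i$ for each $i$. There are at most $q^{vq}\le e^{kq}$ choices, since $q^v\le k^{\sqrt k}\le e^k$. More than $kq/4$ pairs $(i,j)$ are matched by a member of $\mathcal W_i$. Thus at least $kq/8$ pairs are matched by a smaller index, or at least $kq/8$ by a larger one.

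Fix the direction and the set of these pairs, and reveal the $T_i$ in the corresponding order. Each match has conditional probability at most $v/n\le n^{-1/2}$. The total probability is at most $2(2e)^{kq}n^{-kq/16}$, which is at most $a^{-6kq}$ for large $n$. ∎

***Lemma 4***: Fix $T_1,\dots,T_q$ with $T_1$ exposed. Given $\mathbf G$, draw $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{T_i}^{-1})$ independently for $2\le i\le q$. Then

$$\mathbb P\Big\{\|\mathbf G_{T_1}\|^2\le ak\ \text{ and }\ \|\mathbf G_{T_1}^\top\mathbf z\|<\Delta^{-h}\|\mathbf z\|\text{ for some }\mathbf z\in\operatorname{span}(\boldsymbol\xi_2,\dots,\boldsymbol\xi_q)\Big\}\le\Delta^{-k/8}.$$

*Proof*: Put $\beta:=\sqrt{ak}$. By (5), $16q\beta\le n^h\le\Delta^{1/2}$. For $B\subseteq\{2,\dots,q\}$, define

$$U_B:=\operatorname{span}\{\boldsymbol\xi_i:i\in B\},\qquad B_j:=\{i\in B:T_i(j)=T_1(j)\}.$$

Call a position $j$ *light* for $B$ if $|B_j|\le|B|/v$. At least $k/2$ positions are light. Otherwise, $v$ independent uniform draws from $B$ would on average match more than $(1-1/e)k/2>k/4$ positions, contradicting exposure.

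*Reduction to a net.* For $0\le l\le h$, let $\mathcal F_l$ be the event that

$$\|\mathbf G_{T_1}^\top\mathbf z\|\ge\Delta^{-l}\|\mathbf z\|\quad\text{for all }\mathbf z\in U_B\text{ and all }B\text{ with }|B|<v^l.$$

The event $\mathcal F_0$ always holds, and $\mathcal F_h$ covers $B=\{2,\dots,q\}$.

Suppose that $\|\mathbf G_{T_1}\|\le\beta$, that $\mathcal F_{l-1}$ holds, and that $\mathcal F_l$ fails at $B$. Take a $(\Delta^{-l}/\beta)$-net of the unit sphere of $U_B$, determined by $(\boldsymbol\xi_i)_{i\in B}$ and of size at most $(3\beta\Delta^h)^q$. Some net point $\mathbf z$ satisfies

$$\|\mathbf G_{T_1}^\top\mathbf z\|\le2\Delta^{-l}. \tag{13}$$

This point also satisfies

$$\operatorname{dist}(\mathbf z,U_{B_j})\ge\Delta^{1-l}/(4\beta)\quad\text{for every light }j. \tag{14}$$

To see this, write $\mathbf z=\mathbf z_1+\mathbf z_2$ with $\mathbf z_1\in U_{B_j}$ and $\mathbf z_2\perp U_{B_j}$. If $\|\mathbf z_1\|<1/2$, then (14) is immediate. Otherwise $|B_j|<v^{l-1}$ and $\mathcal F_{l-1}$ give

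$$\Delta^{1-l}/2\le\|\mathbf G_{T_1}^\top\mathbf z_1\|\le2\Delta^{-l}+\beta\|\mathbf z_2\|,$$

which implies (14).

*One net point.* Condition only on $(\boldsymbol\xi_i)_{i\in B}$, and fix a net point satisfying (14). The conditional density of $\mathbf G$ is proportional to

$$\exp\Big(-\frac12\sum_{j,u}\|\mathbf g_{j,u}\|^2\Big)\prod_{i\in B}(\det\boldsymbol\Sigma_{T_i})^{1/2}\exp\big(-\tfrac12\boldsymbol\xi_i^\top\boldsymbol\Sigma_{T_i}\boldsymbol\xi_i\big).$$

For a light $j$, let $\tau$ be the coordinate of $\mathbf g:=\mathbf g_{j,T_1(j)}$ along $\mathbf z_2/\|\mathbf z_2\|$. Condition further on the orthogonal part of $\mathbf g$ and on all other columns.

Only the factors with $i\in B_j$ in the product involve $\mathbf g$. Their exponentials do not depend on $\tau$, because $\mathbf z_2\perp\boldsymbol\xi_i$. Each of their determinants is a positive quadratic polynomial in $\tau$, by the rank-one update formula. Hence $\tau$ has density proportional to $|f|$, where $f(\tau)$ is $e^{-\tau^2/2}$ times a complex polynomial of degree less than $q$.

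Such an $f$ is a linear combination of the first $q$ orthonormal Hermite functions, each of which is bounded in modulus by one [18]. By the Cauchy–Schwarz inequality,

$$\|f\|_\infty^2\le q\|f\|_2^2\le q\|f\|_\infty\|f\|_1 .$$

Thus the conditional density of $\tau$ is at most $q$.

By (14), the event $|\mathbf g^\top\mathbf z|\le2\Delta^{-l}$ confines $\tau$ to an interval of length at most $16\beta/\Delta$. Its probability given all other columns is therefore at most $16q\beta/\Delta\le\Delta^{-1/2}$. Different light positions concern different columns, so successive conditioning bounds the probability of (13) by $\Delta^{-k/4}$.

Summing over $l$, $B$ and the net gives

$$h\,2^q(3\beta\Delta^h)^q\Delta^{-k/4}\le\Delta^{(h+1)q-k/4}\le\Delta^{-k/8}.\qquad∎$$

*Proof of Lemma 1*: Put $\omega:=\Delta^{2h}=n^{2hq}$. On $\mathbb R^p$, consider the de la Vallée Poussin kernel

$$\psi(\mathbf y):=\prod_{m=1}^p\frac{\sin(p\omega y_m)\sin((p+1)\omega y_m)}{\pi p\omega y_m^2}.$$

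We use the transform $\hat f(\boldsymbol\xi)=\int f(\mathbf y)e^{-\mathrm i\boldsymbol\xi^\top\mathbf y}d\mathbf y$. The transform of each factor is a trapezoid with values in $[0,1]$. It equals one on $[-\omega,\omega]$ and vanishes outside $[-3p\omega,3p\omega]$.

Each factor has $L^1$ norm at most $\sqrt{1+1/p}$ by Cauchy–Schwarz, so $\|\psi\|_1\le2$. Bernstein's inequality [19] states that $\|f'\|_1\le W\|f\|_1$ when $\hat f$ is supported in $[-W,W]$. It gives

$$\|\psi(\cdot-\mathbf u)-\psi\|_1\le6p^{3/2}\omega\|\mathbf u\|. \tag{15}$$

Let $\mathcal B$ be the centered ball of squared radius $2a^2kp$, and let $P_T^0$ be the measure $\mathcal N(\mathbf 0,\mathbf G_T\mathbf G_T^\top)$. Define

$$\bar P_T:=1_{\mathcal B}\,(P_T^0*\psi).$$

The sum in (6) is always at most 3, so we may assume $\operatorname{tr}\boldsymbol\Sigma_0\le1$.

Call $T$ *regular* if $\|\mathbf G_T\|^2\le ak$ and $\det\boldsymbol\Sigma_T\ge(k/a)^p$. The first condition fails with probability at most $e^{-ak/8}\le a^{-k}$. Irregular labels therefore contribute at most $3a^{-k}$ plus the last term of (6).

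For regular $T$, write

$$P_T-\bar P_T=1_{\mathcal B^c}P_T+1_{\mathcal B}(P_T*\psi-P_T^0*\psi)+1_{\mathcal B}H_T,\qquad H_T:=P_T-P_T*\psi .$$

Set $H_T:=0$ for irregular $T$. The first term has $L^1$ norm at most $\mathbb P\{\chi_p^2>ap\}\le a^{-k}$. Since $P_T=P_T^0*\mathcal N(\mathbf 0,\boldsymbol\Sigma_0)$, (15) bounds the norm of the second by $6p^{3/2}\omega\sqrt{\operatorname{tr}\boldsymbol\Sigma_0}$. It remains to show that the third contributes at most $2a^{-k}$.

Fix $\mathbf G$. Let $\varsigma_{T,w}$ be the sign of $\int_{\mathcal B}\phi_wH_T$, and put $f_w:=\mathbb E_T[\varsigma_{T,w}H_T]$. The encoder does not depend on $T$, and $q$ is even. Hölder's inequality and expansion of $f_w^q$ give

$$\begin{aligned}\mathbb E_T\sum_w\Big|\int_{\mathcal B}\phi_wH_T\Big|&=\int_{\mathcal B}\sum_w\phi_wf_w\le\int_{\mathcal B}\Big(\sum_wf_w^q\Big)^{1/q}\\&\le\Big(a^{kq}|\mathcal B|^{q-1}\,\mathbb E_{T_1,\dots,T_q}\Big|\int\prod_{i=1}^qH_{T_i}\Big|\Big)^{1/q},\end{aligned} \tag{16}$$

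where the $T_i$ are independent and uniform.

We have $0\le\hat H_T(\boldsymbol\xi)\le e^{-\boldsymbol\xi^\top\boldsymbol\Sigma_T\boldsymbol\xi/2}\,1\{\|\boldsymbol\xi\|\ge\omega\}$. With $\mathbf z:=-\sum_{i\ge2}\boldsymbol\xi_i$, Fourier inversion gives

$$\int\prod_{i=1}^qH_{T_i}=(2\pi)^{-p(q-1)}\int\hat H_{T_1}(\mathbf z)\prod_{i=2}^q\hat H_{T_i}(\boldsymbol\xi_i)\,d\boldsymbol\xi_i .$$

Normalize the last $q-1$ Gaussian factors and use the determinant bound for regular labels. Then

$$\Big|\int\prod_{i=1}^qH_{T_i}\Big|\le(2\pi k/a)^{-p(q-1)/2}\,\mathbb E_{\boldsymbol\xi}\,\hat H_{T_1}(\mathbf z), \tag{17}$$

where the $\boldsymbol\xi_i$ have the law in Lemma 4. Moreover $|\mathcal B|\le(4\pi ea^2k)^{p/2}$, so

$$|\mathcal B|(2\pi k/a)^{-p/2}\le(2ea^3)^{p/2}\le a^{4k}.$$

If some $T_i$ is exposed, renumber it as $T_1$ before applying (17). Lemma 4 yields

$$\mathbb E_{\mathbf G,\boldsymbol\xi}\,\hat H_{T_1}(\mathbf z)\le\Delta^{-k/8}+e^{-\omega/2}\le2\Delta^{-k/8}\le2a^{-6kq}.$$

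Here we used $\Delta^{-h}\omega=\sqrt\omega$ and $\omega\ge k\log\Delta$. If no $T_i$ is exposed, use $\hat H_{T_1}\le1$ and Lemma 3. By Jensen's inequality, the expectation of (16) over $\mathbf G$ is at most

$$(a^{kq}\cdot a^{4kq}\cdot3a^{-6kq})^{1/q}\le2a^{-k}.\qquad∎$$

*Proof of Lemma 2*: Since $N\ge\kappa$, we may take both $\kappa$ and $n$ large in terms of $\gamma$. In particular $K\le n^{h/3}$. For $u\le t$, (4) gives

$$d\le\ell_{u+1}\le2\ell_u/\kappa_u\le\ell_u/4,\qquad \ell_u\ge\kappa_u\ge\kappa,\qquad \epsilon\kappa_u\le q_u\le2\epsilon\kappa_u. \tag{18}$$

Put $\ell:=\ell_i$, $k:=k_i$, $q:=q_i$ and $p:=\ell+d$. Then $k\ge3\ell/4$, and (5) follows from (18). Also $kq\ge3\epsilon\kappa K/4$, so $2^b\le a^{kq}$.

*Removing the stronger levels.* For $i>1$, let $\mathbf V$ contain the columns selected at levels $1,\dots,i-1$, and let $\mathbf Q$ project onto their orthogonal complement. With $\mathbf V^+$ the pseudoinverse, write

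$$\mathbf y=\mathbf V\mathbf x_0+\mathbf y_0=\mathbf V(\mathbf x_0+\mathbf V^+\mathbf y_0)+\mathbf Q\mathbf y_0,$$

where $\mathbf y_0$ contains the remaining levels and the noise.

The entries of $\mathbf x_0$ are independent Gaussians with standard deviation at least $R_{i-1}$. Replacing $\mathbf y$ by $\mathbf V\mathbf x_0+\mathbf Q\mathbf y_0$ therefore changes its conditional law by expected TV distance at most

$$\mathbb E\|\mathbf V^+\mathbf y_0\|/R_{i-1}\le2Kn^{-3hq_{i-1}}\le n^{-2\epsilon\kappa}. \tag{19}$$

For the first inequality, $\mathbf y_0$ is independent of $\mathbf V$ and has covariance at most $(K+1)R_i^2\mathbf I$, while $\mathbb E\operatorname{tr}(\mathbf V^\top\mathbf V)^{-1}=(K-\ell)/(p-1)\le K$.

After this replacement, a randomized encoder can generate $\mathbf V\mathbf x_0$ by itself. Its input is thus $\mathbf Q\mathbf y_0$. For $i=1$, take $\mathbf Q=\mathbf I$ and $\mathbf y_0=\mathbf y$.

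*Applying Lemma 1.* Use an orthonormal basis of the range of $\mathbf Q$ determined by $\mathbf V$. Given $(\mathbf F,Z_i)$, the vector $\mathbf Q\mathbf y_0/R_i$ has density $P_T$, where $T=Z_i$ and $\mathbf G$ consists of the projected columns of level $i$. The matrix $\boldsymbol\Sigma_0$ comes from the weaker levels and the noise, and is independent of $\mathbf G$.

Condition on all of $\mathbf F$ except $\mathbf G$. The two values of the weaker labels change only $\boldsymbol\Sigma_0$, so they share the same $\bar P_T$. By the triangle inequality, the expected TV distance is at most the expectation of the right side of (6), plus twice (19).

We have $\mathbb E\operatorname{tr}\boldsymbol\Sigma_0\le p^2n^{-6hq}$. The middle term of (6) therefore has mean at most $6p^{5/2}n^{-hq}\le n^{-2\epsilon\kappa}$.

For the last term, write $\boldsymbol\Sigma_T=R_i^{-2}(\mathbf I+\mathbf A\mathbf D^2\mathbf A^\top)$. Here $\mathbf A$ is a $p\times\ell$ standard Gaussian matrix, and $\mathbf D$ is the diagonal matrix of the standard deviations at levels $i,\dots,t+1$. Then

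$$\sqrt{\det\boldsymbol\Sigma_T}\ge R_i^{-p}\det\mathbf D\,\sqrt{\det\mathbf A^\top\mathbf A},\qquad R_i^{-p}\det\mathbf D=n^{-3h\sum_{u=i}^{t+1}q_u(\ell_{u+1}+d)}.$$

By (18), the summand is at most $8\epsilon\ell_u$ for $u\le t$, and at most $8\epsilon\ell_t$ for $u=t+1$. The sum is thus at most $20\epsilon\ell$, and $R_i^{-p}\det\mathbf D\ge n^{-0.0006\ell}$.

The determinant of $\mathbf A^\top\mathbf A$ is a product of independent $\chi^2_\nu$ variables with $\nu=d+1,\dots,d+\ell$. For $\nu\ge2$ we have $\mathbb E(\chi^2_\nu)^{-1/2}\le2/\sqrt\nu$. Hence $\mathbb E(\det\mathbf A^\top\mathbf A)^{-1/2}\le(4e/\ell)^{\ell/2}$. Markov's inequality gives

$$\mathbb P\{\det\boldsymbol\Sigma_T<(k/a)^p\}\le k^{d/2}(4e/a)^{\ell/2}n^{0.0006\ell}\le n^{-\ell/400},$$

because $k^{d/2}\le n^{h\ell/(3\kappa)}$ and $a^{-\ell/2}=n^{-0.005\ell}$.

The total is at most $3n^{-2\epsilon\kappa}+6n^{-\kappa/200}+3n^{-\kappa/400}\le n^{-\epsilon\kappa}$. ∎

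## APPENDIX B
### PROOF OF PROPOSITION 1

Suppose a set $\mathcal U\subsetneq\mathcal I$ is known, and use a fresh group of sensors. Each sensor takes two orthonormal directions that are determined by $\mathbf F_{\mathcal U}$ and orthogonal to its columns. These exist because $M-|\mathcal U|\ge2$.

Let $(z_1,z_2)$ and $(g_{j1},g_{j2})$ be the coordinates of $\mathbf y$ and of column $j\notin\mathcal U$ in these directions. The sensor sends $\operatorname{sign}(z_1z_2)$. The center averages $\operatorname{sign}(z_1z_2)\operatorname{sign}(g_{j1}g_{j2})$ over the group and adds a maximizing index to $\mathcal U$.

The pairs $(z_1,g_{j1})$ and $(z_2,g_{j2})$ are independent Gaussian pairs, each with correlation

$$\varrho_j=x_j\big/(1+\|\mathbf x_{\mathcal I\setminus\mathcal U}\|^2)^{1/2}.$$

By the arcsine law, each summand has mean $(\frac2\pi\arcsin\varrho_j)^2\ge4\varrho_j^2/\pi^2$. The mean is zero for $j\notin\mathcal I$.

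With $\ell=|\mathcal I\setminus\mathcal U|$, every sensor has $\sum_j\varrho_j^2\ge\ell/(\ell+\mathrm{SNR}_{\min}^{-1})$. Some $j\in\mathcal I\setminus\mathcal U$ therefore has group mean at least $4\pi^{-2}(K+\mathrm{SNR}_{\min}^{-1})^{-1}$.

By Hoeffding's inequality, a group of $O((K+\mathrm{SNR}_{\min}^{-1})^2\log N)$ sensors selects an index of $\mathcal I\setminus\mathcal U$ except with probability $N^{-2}$. A union bound over the $K$ rounds finishes the proof. ∎
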